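\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{REDUCING STABLE BILINEAR DYNAMICAL SYSTEMS THROUGH ONE LINEAR SYSTEM: GLOBAL $H_2$ ERROR BOUNDS WITH INEXACT LINEAR SOLVES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large bilinear dynamical systems are often reduced by the bilinear iterative rational Krylov algorithm (BIRKA) or by its truncated variant (TBIRKA). These algorithms aim at first-order conditions for $H_2$-optimality, and their stability analyses relate an inexact run to an exact one. Neither kind of result says how far the computed model is from the best model of its order.

We give a method for which this distance can be bounded. To every stable bilinear system we attach one linear system of the same order. With exact solves, any stable reduced model of the linear system yields a bilinear reduced model of no larger order and no larger $H_2$ error. Conversely, the best linear error is at most $\sqrt{\mu}$ times the best bilinear error. Here $\mu\le M$ if the Volterra series has $M$ terms, and this factor is sharp. In general $\mu$ is at most logarithmic in the inverse of the optimal error. If the linear system is reduced by a semidefinite program of its full dimension, we obtain a bilinear model of order at most $r$ whose error is within a factor $\sqrt{(r+2)\mu}$ of the global optimum at order $r$. With $2r$ states the factor is $\sqrt{2\mu}$.

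Solving the large matrix equations to residual $\varepsilon$, with positive semidefinite approximate Gramians, adds $\mathcal{O}(\sqrt{\varepsilon})$ to these bounds. No Petrov-Galerkin condition or singular value gap is needed. We also show that any reduced model with a Hurwitz state matrix can be corrected, at the same order, so that its full $H_2$ error is bounded by its truncated error and a Volterra tail of the original system, with absolute constants.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a bilinear dynamical system the input multiplies the state. Such systems come from boundary control, from the approximation of nonlinear models, and from equations with multiplicative noise \cite{BD}. Their order is often too large for repeated simulation, so Model Order Reduction (MOR) is used to replace them by small systems of the same form. The usual measure of quality is the $H_2$-norm of the error, which also controls the output error in the time domain \cite{Red}.

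First-order conditions for $H_2$-optimality were derived in \cite{ZL,BB}, and BIRKA \cite{BB} satisfies them when it converges. TBIRKA \cite{FG} keeps only $M$ terms of the underlying Volterra series and satisfies the conditions asymptotically in $M$. A recent extension to quadratic outputs has a guarantee of the same type \cite{FGP}. For balanced truncation, the $H_2$ error can be expressed through the discarded Hankel singular values \cite{Red}. To our knowledge, none of these methods has been shown to come within a dimension-independent factor of the best model of the same order.

In practice the large equations inside these algorithms are solved inexactly. Beattie, Gugercin and Wyatt \cite{BGW} showed for linear systems that Petrov-Galerkin solves amount to a perturbation of the full model. Choudhary and Ahuja carried this analysis to BIRKA \cite{CA1} and to TBIRKA \cite{CA2}. The second paper, which is our starting point, treats the finitely many Volterra subsystems of TBIRKA one at a time. Backward stability, however, only passes on what the exact algorithm guarantees. The question behind these studies is whether truncated and inexact solves can deliver a model that is nearly as good as the best one.

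Our main contribution is an answer to this question through a \textit{linear} reduction problem. Let $\zeta$ be a stable bilinear system with any number of inputs and outputs, and let $E(r)$ be its best $H_2$ error at order $r$. From the Gramians of $\zeta$ we form a linear system $G$, whose best error at order $r$ is $d(r)$. We prove that
\[
E(r)\ \le\ d(r)\ \le\ \sqrt{\mu(r)}\;E(r),
\]
where $\mu(r)$, defined in \eqref{eq:mu}, counts the subsystems that matter at accuracy $E(r)$. The first inequality is constructive and applies to every stable reduced model of $G$. Hence, a linear method that is optimal within a factor $\alpha$ gives a bilinear method that is optimal within a factor $\alpha\sqrt{\mu(r)}$. Inexact solves add a term of the order of the square root of their residuals. This is a new method; we do not claim such a bound for BIRKA or TBIRKA themselves.

Several ingredients are known. Summing squared projection errors over the positions of a tensor is the argument behind the quasi-optimality of the tensor-train and hierarchical singular value decompositions \cite{Ose,Gra}. Those methods use a different subspace at each position. Here one shift-invariant subspace serves all positions of all kernels, and this is what produces a time-invariant bilinear model of order $r$. The optimal input matrix for a fixed output pair goes back to Wilson \cite{Wil}. The correction in Theorem~\ref{thm:repair} is related to Maciejowski's way of enforcing stability in subspace identification \cite{Mac}. Lemma~\ref{lem:sdp} concerns linear systems only and adapts the all-pass construction of Glover \cite{Glo}. It is proved for completeness and is not claimed as a contribution.

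Section~\ref{sec:background} recalls the setting and relates the truncated error to the full error. Section~\ref{sec:main} proves the two inequalities above. Section~\ref{sec:inexact} treats the inexact solves and the linear reduction step, and Section~\ref{sec:conclusions} concludes. The following notation is used throughout.
\begin{enumerate}
\item[a.] $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms.
\item[b.] For a matrix function $X$ of times $t_1,t_2,\ldots\ge0$ and indices $j_1,j_2,\ldots$, the number $\|X\|^2$ is $\|X\|_F^2$ integrated over the times and summed over the indices.
\item[c.] $X\preceq Y$ means that $Y-X$ is positive semidefinite. $X^{\dagger}$ is the pseudoinverse, and $X^{\dagger/2}=(X^{1/2})^{\dagger}$.
\item[d.] A matrix is Hurwitz if its eigenvalues have negative real parts. A linear system is stable if its state matrix is Hurwitz.
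\end{enumerate}

\section{Background}\label{sec:background}
We consider the system
\[
\zeta:\quad \dot x(t)=Ax(t)+\sum_{j=1}^m N_jx(t)u_j(t)+Bu(t),\qquad y(t)=Cx(t),
\]
where $A,N_j\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$, $C\in\mathbb{R}^{p\times n}$, and $A$ is Hurwitz. Its Volterra kernels $h_k$ are defined by
\begin{equation}\label{eq:kernels}
X_1=B,\qquad X_{k+1}=N_{j_k}e^{t_kA}X_k,\qquad h_k=Ce^{t_kA}X_k .
\end{equation}
The Laplace transform of $h_k$ is the $k^{th}$ subsystem transfer function, whose $H_2$-norm equals $\|h_k\|$. We identify $\zeta$ with the sequence $(h_1,h_2,\ldots)$ and write $\zeta^M=(h_1,\ldots,h_M,0,\ldots)$. The $H_2$-norm and the Volterra tails are
\[
\|\zeta\|_{H_2}^2=\sum_{k\ge1}\|h_k\|^2,\qquad \tau_i^2=\sum_{k>i}\|h_k\|^2\quad(i\ge0).
\]

Define $P_k\succeq0$ by the Lyapunov equations
\begin{equation}\label{eq:cascade}
AP_1+P_1A^T+BB^T=0,\qquad AP_{k+1}+P_{k+1}A^T+\sum_jN_jP_kN_j^T=0,
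\end{equation}
and define $Q_k$ in the same way from $(A^T,N_j^T,C^T)$. Splitting a kernel at one factor $N_j$ gives
\begin{equation}\label{eq:split}
\|h_{i+l}\|^2=\sum_j\tr\left(Q_lN_jP_iN_j^T\right),\qquad i,l\ge1 .
\end{equation}
We call $\zeta$ \textit{stable} if the linear map that takes $P_k$ to $P_{k+1}$ has spectral radius less than one. This is the standard assumption in bilinear $H_2$ theory \cite{BD}, and we make it for the full model throughout. The series $P=\sum_kP_k$ and $Q=\sum_kQ_k$ then converge geometrically to the Gramians, which solve
\begin{equation}\label{eq:gram}
\begin{split}
AP+PA^T+\sum_jN_jPN_j^T+BB^T&=0,\\
A^TQ+QA+\sum_jN_j^TQN_j+C^TC&=0.
\end{split}
\end{equation}

A reduced model $\wh\zeta=(\wh A,\wh N_j,\wh B,\wh C)$ is only required to have a Hurwitz matrix $\wh A$. Taking infima over all such models of order at most $r$, we set
\[
E(r)=\inf\|\zeta-\wh\zeta\|_{H_2},\qquad E_M(r)=\inf\|\zeta^M-\wh\zeta^M\|_{H_2}.
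\]
The number of subsystems that matter at accuracy $E(r)$ is measured by
\begin{equation}\label{eq:mu}
\mu(r)=\sum_{i\ge0}\min\left\{1,\ \frac{\tau_i^2}{E(r)^2}\right\},
\end{equation}
with $\mu(r)=1$ if $E(r)=0$. If $h_k=0$ for $k>M$, then $\mu(r)\le M$. Every stable system has $\tau_i\le c\rho^i$ for some $c$ and some $\rho\in(0,1)$. Splitting the sum at the first $i$ with $c\rho^i\le E(r)$ gives, for $E(r)>0$,
\[
\mu(r)\le\left\lceil\frac{\log(c/E(r))}{\log(1/\rho)}\right\rceil+\frac{1}{1-\rho^2}.
\]

A step of BIRKA solves $AV+V\wh A^T+\sum_jN_jV\wh N_j^T+B\wh B^T=0$ and its dual, and projects $\zeta$ with the two solutions. TBIRKA replaces each solution by $M$ terms of its Neumann series. It is motivated by the problem $E_M(r)$, and the analysis in \cite{CA2} is carried out in the truncated norm.

A small truncated error does not by itself bound the full error. For example, take $A=-\frac12I_2$, $N_1=e_2e_1^T$, $B=e_1$ and $C=[\gamma\ \ 1]$ with $0<\gamma\le1$. The model $(-\frac12,\gamma^{-1},1,\gamma)$ of order one reproduces $h_1$ and $h_2$ exactly. Its $k^{th}$ kernel has norm $\gamma^{2-k}$, so its full error is infinite. Our first result removes this defect by a computation that involves only the reduced model.

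\begin{theorem}\label{thm:repair}
Let $\wh\zeta$ be any bilinear model with $\wh A$ Hurwitz, let $\wh P_i$ be its matrices \eqref{eq:cascade}, and let $M\ge1$. Put $w_i=\min\{1,(2M+1-i)/M\}$ for $1\le i\le2M+1$, and
\[
S=\sum_{i=1}^{2M}w_i^2\wh P_i,\qquad K=\Big(\sum_{i=1}^{2M}w_iw_{i+1}\wh P_i\Big)S^{\dagger}.
\]
Then the model $\zeta'=(\wh A,\wh N_jK,\wh B,\wh C)$ satisfies, for every stable $\zeta$,
\[
\|\zeta-\zeta'\|_{H_2}\le3\,\|\zeta^{4M}-\wh\zeta^{4M}\|_{H_2}+4\tau_M .
\]
In particular, $E_{4M}(r)\le E(r)\le3E_{4M}(r)+4\tau_M$ for all $r$ and $M$.
\end{theorem}

\begin{proof}
For real numbers $a_i$, put $S_a=\sum_{i\le2M}w_ia_i\wh P_i$. The block matrix
\[
\begin{bmatrix}S&S_a\\ S_a&\sum_ia_i^2\wh P_i\end{bmatrix}
\]
is positive semidefinite. Hence $S_aS^{\dagger}S=S_a$ and $S_aS^{\dagger}S_a\preceq\sum_ia_i^2\wh P_i$. Taking $a_i=w_{i+1}$ and then $a_i=w_i-w_{i+1}$, we get
\begin{equation}\label{eq:K}
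KSK^T\preceq\sum_{i=1}^{2M}w_{i+1}^2\wh P_i,\qquad (I-K)S(I-K)^T\preceq\frac1{M^2}\sum_{i=M+1}^{2M}\wh P_i .
\end{equation}
The first inequality and \eqref{eq:cascade} give
\[
\wh AS+S\wh A^T+\sum_j\wh N_jKSK^T\wh N_j^T+\wh B\wh B^T\preceq0 .
\]
By induction, every partial sum of the series for the Gramian $P'$ of $\zeta'$ is at most $S$. Thus $P'$ exists and $P'\preceq S$.

Let $\beta^2=\sum_{k=M+1}^{4M}\|\wh h_k\|^2$. Let $g^{(l)}$ be the sequence of kernels in which the $l-1$ bilinear factors nearest the output are $\wh N_j$ and all the others are $\wh N_jK$. Then $g^{(1)}=\zeta'$, and the first $l$ kernels of $g^{(l)}$ are those of $\wh\zeta$. The sequences $g^{(l)}$ and $g^{(l+1)}$ differ in one factor. For $l\le2M-1$, \eqref{eq:K} and \eqref{eq:split} therefore give
\begin{align*}
\|g^{(l)}-g^{(l+1)}\|_{H_2}^2&=\sum_j\tr\left(\wh Q_l\wh N_j(I-K)P'(I-K)^T\wh N_j^T\right)\\
&\le\frac1{M^2}\sum_{i=M+1}^{2M}\|\wh h_{i+l}\|^2\le\frac{\beta^2}{M^2}.
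\end{align*}
For $M+1\le l\le2M$, the bound $P'\preceq\sum_{i\le2M}\wh P_i$ and \eqref{eq:split} give
\[
\|g^{(l)}-\wh\zeta^M\|_{H_2}^2=\sum_{k=M+1}^{l-1}\|\wh h_k\|^2+\sum_j\tr\left(\wh Q_{l-1}\wh N_jP'\wh N_j^T\right)\le\beta^2 .
\]
Summation by parts yields
\[
\zeta'=\frac1M\sum_{l=M+1}^{2M}g^{(l)}+\sum_{l=1}^{2M-1}w_{l+1}\left(g^{(l)}-g^{(l+1)}\right).
\]
Since $\sum_lw_{l+1}\le3M/2$, we obtain $\|\zeta'-\wh\zeta^M\|_{H_2}\le\frac52\beta$.

Finally, let $a$ and $b$ be the norms of $\zeta-\wh\zeta$ restricted to $k\le M$ and to $M<k\le4M$. Then $\beta\le b+\tau_M$, and so
\[
\|\zeta-\zeta'\|_{H_2}\le\tau_M+a+\tfrac52(b+\tau_M)\le3\sqrt{a^2+b^2}+4\tau_M. \qedhere
\]
\end{proof}

Thus finitely many subsystems determine the optimal error up to a constant factor and a tail, and the number needed does not grow with $n$ or $r$. It remains to find a model whose error is close to the optimum.

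\section{Bounding the Bilinear Error by a Linear Error}\label{sec:main}
The linear system attached to $\zeta$ is $G(s)=\bC(sI-A)^{-1}\bB$, where
\begin{equation}\label{eq:G}
\bB=\begin{bmatrix}B&N_1P^{1/2}&\cdots&N_mP^{1/2}\end{bmatrix},\qquad
\bC=\begin{bmatrix}C\\ Q^{1/2}N_1\\ \vdots\\ Q^{1/2}N_m\end{bmatrix}.
\end{equation}
Let $d(r)$ be the infimum of $\|G-\wh G\|_{H_2}$ over stable linear systems $\wh G$ of order at most $r$. Algorithm~\ref{alg:lift} turns any such $\wh G$ into a bilinear model.

\begin{algorithm}[h]
\caption{Bilinear reduction through a linear system}\label{alg:lift}
\begin{enumerate}
\item Solve \eqref{eq:gram} for $P\succeq0$ and $Q\succeq0$, and form $G$ by \eqref{eq:G}.
\item Reduce $G$, by any method, to a stable $\wh G=(\wh A,\wh\bB,\wh\bC)$ of order at most $r$.
\item Remove the unobservable states of $\wh G$, and choose coordinates with
\begin{equation}\label{eq:normal}
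\wh A+\wh A^T+\wh\bC^T\wh\bC=0 .
\end{equation}
Let $Z_0,Z_1,\ldots,Z_m$ be the block rows of $\wh\bC$, partitioned like $\bC$.
\item Solve the Sylvester equation
\begin{equation}\label{eq:W}
A^TW+W\wh A+\bC^T\wh\bC=0 .
\end{equation}
\item Set $\theta=\max\{0,\lambda_{\max}(WW^T-Q)\}$ and $T=W^T(Q+\theta I)^{\dagger/2}$.
\item Return $\zeta_r$ with $A_r=\wh A$, \ $N_{r,j}=TZ_j$, \ $B_r=TQ^{1/2}B$, \ $C_r=Z_0$.
\end{enumerate}
\end{algorithm}

Whatever errors the solves contain, line 5 ensures $WW^T\preceq Q+\theta I$, and hence
\begin{equation}\label{eq:T}
\|T\|_2\le1,\qquad T(Q+\theta I)^{1/2}=W^T .
\end{equation}

We first bound the error of $\zeta_r$ (Lemma~\ref{lem:lift}), in a form that also covers inexact solves. We then show that every bilinear reduced model gives a reduced model of $G$ (Lemma~\ref{lem:converse}). Theorem~\ref{thm:main} combines the two. Both lemmas use the following identity. For $k\ge1$, the integral of $X_{k+1}X_{k+1}^T$, summed over the indices, is $\sum_jN_jP_kN_j^T$. Therefore, for every $D\succeq0$,
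\begin{equation}\label{eq:sum}
\sum_{k\ge1}\|D^{1/2}X_k\|^2=\tr\Big(D\Big(BB^T+\sum_jN_jPN_j^T\Big)\Big)=\tr(\bB^TD\bB).
\end{equation}
We also write $\chi=\sum_k\|X_k\|$, which is finite because $\zeta$ is stable.

\begin{lemma}\label{lem:lift}
Let $\wt Q\succeq0$ be arbitrary, and let $\wt\bC$ be the matrix $\bC$ with $\wt Q$ in place of $Q$. Let $\wh A$ be Hurwitz and satisfy \eqref{eq:normal}. Define $W$, $Q^+$ and $D$ by
\[
A^TW+W\wh A+\wt\bC^T\wh\bC=0,\quad A^TQ^++Q^+A+\wt\bC^T\wt\bC=0,\quad D=Q^+-WW^T .
\]
Then, for all vectors $x$ and $z$,
\begin{equation}\label{eq:segment}
\int_0^\infty\|\wt\bC e^{tA}x-\wh\bC e^{t\wh A}z\|_2^2\,dt=x^TDx+\|W^Tx-z\|_2^2,
\end{equation}
and $D\succeq0$. For any $T$ with $\|T\|_2\le1$, the model $\zeta_r=(\wh A,\,TZ_j,\,T\wt Q^{1/2}B,\,Z_0)$ satisfies
\begin{gather}
A_r+A_r^T+\sum_jN_{r,j}^TN_{r,j}+C_r^TC_r\preceq0,\label{eq:diss}\\
\|\zeta-\zeta_r\|_{H_2}\le\sqrt{\tr(\bB^TD\bB)}+\chi\,\|W^T-T\wt Q^{1/2}\|_2 .\label{eq:lift}
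\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:normal}, the observability Gramian of $(\wh A,\wh\bC)$ is the identity. The integral in \eqref{eq:segment} therefore equals $x^TQ^+x-2x^TWz+z^Tz$, which is the stated expression. Taking $z=W^Tx$ shows $D\succeq0$. Inequality \eqref{eq:diss} follows from \eqref{eq:normal} and $Z_j^TT^TTZ_j\preceq Z_j^TZ_j$.

Let $X_{r,k}$ and $h_{r,k}$ be the functions \eqref{eq:kernels} of $\zeta_r$, and put
\begin{align*}
\epsilon_k&=\|h_k-h_{r,k}\|,& v_k&=\|T\wt Q^{1/2}X_k-X_{r,k}\|,\\
\delta_k&=\|D^{1/2}X_k\|,& \xi_k&=\|W^T-T\wt Q^{1/2}\|_2\,\|X_k\| .
\end{align*}
Note that $v_1=0$ and $\|W^TX_k-X_{r,k}\|\le v_k+\xi_k$. Consider the function
\[
\wt\bC e^{t_kA}X_k-\wh\bC e^{t_k\wh A}X_{r,k}.
\]
Applying \eqref{eq:segment} to each column, we see that its squared norm is at most $\delta_k^2+(v_k+\xi_k)^2$. Its first block row is $h_k-h_{r,k}$. Its other block rows, indexed by $j_k$, are
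\[
\wt Q^{1/2}N_{j_k}e^{t_kA}X_k-Z_{j_k}e^{t_k\wh A}X_{r,k}.
\]
Multiplication by $T$ turns these rows into $T\wt Q^{1/2}X_{k+1}-X_{r,k+1}$ and does not increase their norm. Hence
\[
\epsilon_k^2+v_{k+1}^2\le\delta_k^2+(v_k+\xi_k)^2 .
\]
With $s_k^2=\sum_{i<k}\epsilon_i^2+v_k^2$, this gives $s_1=0$ and $s_{k+1}^2\le\delta_k^2+(s_k+\xi_k)^2$. For $a,b\ge0$ we have $\delta^2+(a+b)^2\le(\sqrt{\delta^2+a^2}+b)^2$. By induction,
\[
s_{k+1}\le\Big(\sum_{i\le k}\delta_i^2\Big)^{1/2}+\sum_{i\le k}\xi_i .
\]
Letting $k\to\infty$ and using \eqref{eq:sum} proves \eqref{eq:lift}.
\end{proof}

\begin{lemma}\label{lem:converse}
For every stable $\zeta$ and every $r$,
\[
d(r)^2\le\sum_{i\ge0}\min\{\tau_i^2,\ E(r)^2\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal{F}$ be the Hilbert space of sequences $f=(f_1,f_2,\ldots)$ of $\mathbb{R}^p$-valued kernels $f_k(t_1,\ldots,t_k;j_1,\ldots,j_{k-1})$ with $\sum_k\|f_k\|^2<\infty$. Once $t_1=t$ is fixed, $f$ consists of the vector $f_1(t)$ and, for each $j_1$, a sequence of kernels in the remaining variables. This identifies $\mathcal{F}$ isometrically with $L^2((0,\infty);\mathcal{Y})$, where $\mathcal{Y}=\mathbb{R}^p\oplus\mathcal{F}^m$.

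For $x\in\mathbb{R}^n$, let $\Phi x\in\mathcal{F}$ be the sequence \eqref{eq:kernels} with $x$ in place of $B$. Then $\Phi^*\Phi=Q$, so $\Phi=J_0Q^{1/2}$ for an isometry $J_0:\mathbb{R}^n\to\mathcal{F}$. With the isometry $J=I_p\oplus J_0\oplus\cdots\oplus J_0$, we have
\[
(\Phi x)(t)=\left(Ce^{tA}x,\ (\Phi N_je^{tA}x)_{j}\right)=J\bC e^{tA}x .
\]

Now let $\wh\zeta$ be any reduced model of order at most $r$, and fix $L\ge1$. Let $\wh\Phi_Lz$ be the corresponding sequence for $\wh\zeta$, cut off after $L$ kernels. It lies in $\mathcal{F}$ because $\wh A$ is Hurwitz. As above,
\[
(\wh\Phi_Lz)(t)=\Gamma e^{t\wh A}z,\qquad\text{where}\quad\Gamma z=\left(\wh Cz,\ (\wh\Phi_{L-1}\wh N_jz)_j\right),\quad\wh\Phi_0=0 .
\]
Put $\wh\bC=J^*\Gamma$, which is a finite matrix. The squared distance from $\bC e^{tA}x$ to the space of functions $\wh\bC e^{t\wh A}z$ is a quadratic form $x^TDx$ with $D\succeq0$. Since $J^*J=I$ and $J^*$ is a contraction,
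\begin{equation}\label{eq:dist}
x^TDx\le\|\Phi x-\wh\Phi_Lz\|_{\mathcal F}^2\qquad\text{for all }x,\ z .
\end{equation}
Choose each column of $\wh\bB$ to attain this distance for the corresponding column of $\bB$. By \eqref{eq:sum}, the stable linear model $\wh G=(\wh A,\wh\bB,\wh\bC)$ has
\[
\|G-\wh G\|_{H_2}^2=\tr(\bB^TD\bB)=\sum_{i\ge0}\|D^{1/2}X_{i+1}\|^2 .
\]

We bound the $i^{th}$ term by applying \eqref{eq:dist} to the columns of $X_{i+1}$. The choice $z=0$ gives the bound $\tau_i^2$. Taking for $z$ the columns of $\wh X_{i+1}$ gives the bound
\[
\sum_{k=i+1}^{i+L}\|h_k-\wh h_k\|^2+\tau_{i+L}^2\le\|\zeta-\wh\zeta\|_{H_2}^2+\tau_L^2 .
\]
Hence $d(r)^2\le\sum_i\min\{\tau_i^2,\ \|\zeta-\wh\zeta\|_{H_2}^2+\tau_L^2\}$. Since $\sum_i\tau_i^2<\infty$, we may let $L\to\infty$ and $\|\zeta-\wh\zeta\|_{H_2}\to E(r)$ inside the sum.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\zeta$ be stable, and let the solves in Algorithm~\ref{alg:lift} be exact.
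\begin{enumerate}
\item[(i)] For every stable $\wh G$, the output has a Hurwitz $A_r$, satisfies \eqref{eq:diss}, and
\[
\|\zeta-\zeta_r\|_{H_2}\le\|G-\wh G\|_{H_2}.
\]
\item[(ii)] $E(r)\le d(r)\le\sqrt{\mu(r)}\,E(r)$. Hence, if $\|G-\wh G\|_{H_2}\le\alpha\,d(r)$, then
\[
\|\zeta-\zeta_r\|_{H_2}\le\alpha\sqrt{\mu(r)}\,E(r).
\]
\item[(iii)] The factor is sharp. For every $M\ge2$ and $\gamma\in(0,1)$ there is a stable system with $M+1$ inputs and outputs and $h_k=0$ for $k>M$, for which $r=M$ and the optimal $\wh G$ give $\|\zeta-\zeta_r\|_{H_2}=d(r)=\gamma\sqrt M$, while $E(r)\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:lift} with $\wt Q=Q$. By \eqref{eq:gram}, $Q^+=Q$, so $WW^T\preceq Q$ and $\theta=0$. By \eqref{eq:T}, the last term of \eqref{eq:lift} vanishes. Applying \eqref{eq:segment} to the columns of $\bB$ and $\wh\bB$ gives $\tr(\bB^TD\bB)\le\|G-\wh G\|_{H_2}^2$.

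(ii) The first inequality follows from (i), and the second is Lemma~\ref{lem:converse}.

(iii) Let $A=-\frac12I_{2M}$, $N_1=\sum_{i=1}^{M-1}e_{i+1}e_i^T$, $N_j=0$ for $j>1$, and
\[
B=[e_1,\ \gamma e_{M+1},\ldots,\gamma e_{2M}],\qquad C=[e_M,\ e_{M+1},\ldots,e_{2M}]^T .
\]
The first $M$ states produce only $h_M$, which has norm $1$. The last $M$ states produce only $h_1$, which has norm $\gamma\sqrt M$. Keeping the last $M$ states shows $E(M)\le1$.

Here $\bC^T\bC=Q=I$ and $\bB\bB^T=P=\operatorname{diag}(I_M,\gamma^2I_M)$, and $G$ has impulse response $e^{-t/2}\bC\bB$. Projection on the unit function $e^{-t/2}$ gives
\[
\|G-\wh G\|_{H_2}\ge\|\bC\bB-\wh G(\tfrac12)\|_F,
\]
with equality only if the impulse response of $\wh G$ is $e^{-t/2}\wh G(\frac12)$. The matrix $\wh G(\frac12)$ has rank at most $M$. By the Eckart-Young theorem, the unique optimal impulse response is $e^{-t/2}\bC VV^T\bB$ with $V=[e_1,\ldots,e_M]$, and its error is $\gamma\sqrt M$. Up to an orthogonal change of coordinates, $\wh A=-\frac12I$, $\wh\bC=\bC V$ and $W=V$. Thus $\zeta_r$ keeps the first $M$ states, and its error is also $\gamma\sqrt M$.
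\end{proof}

Algorithm~\ref{alg:lift} takes a familiar form when line 2 uses the linear iterative rational Krylov algorithm (IRKA) \cite{GAB} and the solves are exact. At a stable and minimal fixed point, $\wh G=(W_0^TAV,\,W_0^T\bB,\,\bC V)$ with $W_0^TV=I$, and the solution of \eqref{eq:W} has the form $W=W_0Y$. Multiplying \eqref{eq:W} by $V^T$ gives $\wh A^TY+Y\wh A+\wh\bC^T\wh\bC=0$, so $Y=I$ by \eqref{eq:normal}. Therefore
\[
\zeta_r=(W^TAV,\ W^TN_jV,\ W^TB,\ CV).
\]
In other words, projecting the bilinear system with the IRKA bases of $G$ gives an error no larger than the error that IRKA achieves on $G$.

\section{Allowing Inexact Linear Solves}\label{sec:inexact}
Suppose now that lines 1 and 4 return $\wt P\succeq0$, $\wt Q\succeq0$ and $\wt W$, and that the algorithm continues with these matrices. Let $\wt G=(A,\wt\bB,\wt\bC)$ be the system \eqref{eq:G} built from $\wt P$ and $\wt Q$. Let $R_P$ and $R_Q$ be the residuals of \eqref{eq:gram}, and let $R_W=A^T\wt W+\wt W\wh A+\wt\bC^T\wh\bC$. We assume that
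\begin{equation}\label{eq:tol}
\max\left\{\|R_P\|_*,\ \|R_Q\|_2,\ \|R_W\|_2\right\}\le\varepsilon\le1 .
\end{equation}
The model $\wh G$ is arbitrary, so no assumption is needed on the solves inside line 2. The remaining operations are taken to be exact.

This setting includes truncation as in TBIRKA. If the first $M$ equations of \eqref{eq:cascade} are solved with residuals $R_k$, then $\wt P=\sum_{k\le M}\wt P_k$ has residual $R_P=\sum_kR_k+\sum_jN_j\wt P_MN_j^T$, and similarly for $\wt Q$.

We first bound the effect of the residuals (Lemma~\ref{lem:inexact}). Next, we give a linear reduction with a known factor $\alpha$ (Lemma~\ref{lem:sdp}). Together they give Theorem~\ref{thm:final}. Let $\Xi$ solve $A^T\Xi+\Xi A+\sum_jN_j^T\Xi N_j+I=0$, and put
\[
\kappa=\|\Xi\|_2,\qquad\nu=\Big\|\sum_jN_j^TN_j\Big\|_2,\qquad\ell=\int_0^\infty\|e^{tA}\|_2\,dt .
\]

\begin{lemma}\label{lem:inexact}
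Let $\zeta$ be stable. There is a constant $c_\zeta$, depending only on $\|B\|_F$, $\|C\|_2$, $\kappa$, $\nu$, $\ell$ and $\chi$, with the following property. Under \eqref{eq:tol}, for every stable $\wh G$, the output of Algorithm~\ref{alg:lift} satisfies \eqref{eq:diss} and
\[
\|\zeta-\zeta_r\|_{H_2}\le\|\wt G-\wh G\|_{H_2}+c_\zeta\sqrt\varepsilon,\qquad\|\wt G-G\|_{H_2}\le c_\zeta\sqrt\varepsilon .
\]
\end{lemma}

\begin{proof}
All implied constants below depend only on the six listed numbers. Because $\zeta$ is stable, the map from the constant term to the solution of the second equation in \eqref{eq:gram} preserves the order $\preceq$, and it sends $I$ to $\Xi$. On symmetric matrices it therefore has norm $\kappa$ in $\|\cdot\|_2$. By duality, the solution map of the first equation has norm $\kappa$ in $\|\cdot\|_*$. Hence
\[
\|\wt Q-Q\|_2\le\kappa\varepsilon,\quad\|\wt P-P\|_*\le\kappa\varepsilon,\quad\|Q\|_2\le\kappa\|C\|_2^2,\quad\tr P\le\kappa\|B\|_F^2 .
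\]

Let $W$, $Q^+$ and $D$ be as in Lemma~\ref{lem:lift}. We have
\[
Q^+-Q=\int_0^\infty e^{tA^T}\sum_jN_j^T(\wt Q-Q)N_j\,e^{tA}\,dt,\qquad\int_0^\infty e^{tA^T}e^{tA}\,dt\preceq\Xi,
\]
so $\|Q^+-Q\|_2\le\nu\kappa^2\varepsilon$. In particular, $Q^+$, $D$ and $W$ have spectral norm $\mathcal{O}(1)$. By \eqref{eq:normal}, $\|e^{t\wh A}\|_2\le1$, and therefore
\[
\|W-\wt W\|_2=\Big\|\int_0^\infty e^{tA^T}R_We^{t\wh A}\,dt\Big\|_2\le\ell\varepsilon .
\]
It follows that $\wt W\wt W^T\preceq Q^++\mathcal{O}(\varepsilon)I\preceq\wt Q+\mathcal{O}(\varepsilon)I$, that is, $\theta=\mathcal{O}(\varepsilon)$. Using \eqref{eq:T} for the computed matrices, we get
\[
\|W^T-T\wt Q^{1/2}\|_2\le\ell\varepsilon+\|(\wt Q+\theta I)^{1/2}-\wt Q^{1/2}\|_2\le\ell\varepsilon+\sqrt\theta=\mathcal{O}(\sqrt\varepsilon).
\]
By \eqref{eq:segment}, we also have
\[
\tr(\bB^TD\bB)\le\tr(\wt\bB^TD\wt\bB)+\nu\|D\|_2\|P-\wt P\|_*\le\|\wt G-\wh G\|_{H_2}^2+\mathcal{O}(\varepsilon).
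\]
Lemma~\ref{lem:lift} now gives \eqref{eq:diss} and the first bound.

For the second bound we use two inequalities for $X,Y\succeq0$, namely $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_*$ \cite{PS} and $\|X^{1/2}-Y^{1/2}\|_2^2\le\|X-Y\|_2$ \cite[Theorem X.1.1]{Bha}. They give $\|\wt\bB-\bB\|_F^2\le\nu\kappa\varepsilon$ and $\|\wt\bC-\bC\|_2^2\le\nu\kappa\varepsilon$. Write
\[
\wt G-G=\wt\bC(sI-A)^{-1}(\wt\bB-\bB)+(\wt\bC-\bC)(sI-A)^{-1}\bB .
\]
The squared $H_2$-norms of the two terms are at most $\|Q^+\|_2\,\nu\kappa\varepsilon$ and $\nu\kappa\varepsilon\tr P$.
\end{proof}

The constant $c_\zeta$ does not involve $r$, the reduced poles, or the conditioning of the Gramians or of any projection basis.

For the linear step, consider any stable linear system $G=(A,\bB,\bC)$ of order $n$, with best errors $d(\cdot)$. After removing uncontrollable states and changing coordinates, we may assume $A+A^T+\bB\bB^T=0$. For an integer $q\ge1$, consider the semidefinite program
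\begin{equation}\label{eq:sdp}
\min_{Y=Y^T}\ \tr(\bC Y\bC^T)\quad\text{subject to}\quad AY+YA^T\preceq0,\quad Y\preceq I,\quad\tr(I-Y)\le q .
\end{equation}
The first constraint implies $Y\succeq0$, and $Y=I$ is feasible, so the minimum is attained.

\begin{lemma}\label{lem:sdp}
The value of \eqref{eq:sdp} is at most $d(q)^2$. If $r\ge q$ and $\lambda>\frac{r+1}{r+1-q}$, then from every feasible $Y$ one can construct a stable $\wh G$ of order at most $r$ with $\|G-\wh G\|_{H_2}^2\le\lambda\tr(\bC Y\bC^T)$.
\end{lemma}

\begin{proof}
Any stable model of order at most $q$ has a realization with $\wh A$ Hurwitz and $\wh A+\wh A^T+\wh\bB\wh\bB^T=0$. Let $AV+V\wh A^T+\bB\wh\bB^T=0$ and $Y=I-VV^T$. Then
\[
AY+YA^T=-(\bB-V\wh\bB)(\bB-V\wh\bB)^T\preceq0 .
\]
Hence $VV^T\preceq I$ and $\tr(VV^T)\le q$, so $Y$ is feasible. The squared error of the model is $\tr(\bC Y\bC^T)+\|\bC V-\wh\bC\|_F^2$. This proves the first claim.

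For the second claim we may assume $r<n$. Let $y_1\le\cdots\le y_n\le1$ be the eigenvalues of $Y$. The trace constraint gives $(r+1)(1-y_{r+1})\le q$, so $\lambda y_{r+1}>1$. Thus $\Omega=I-\lambda Y$ has at most $r$ positive eigenvalues. Decreasing $\lambda$ slightly, we may assume that $\Omega$ is invertible.

Factor $-\lambda(AY+YA^T)=RR^T$, and pad $\bB$ and $R$ with zero columns to a common width. Put
\[
F=\bB-R,\qquad A_0=A+RF^T\Omega^{-1},\qquad\Psi(s)=(sI-A_0)^{-1}F .
\]
From $A\Omega+\Omega A^T=RR^T-\bB\bB^T$ we get $A_0\Omega+\Omega A_0^T=-FF^T$, that is,
\begin{equation}\label{eq:inertia}
\Omega^{-1}A_0+A_0^T\Omega^{-1}=-\Omega^{-1}FF^T\Omega^{-1}.
\end{equation}
Let $U=I-F^T\Omega^{-1}\Psi$. At imaginary $s$ outside the spectrum of $A_0$, \eqref{eq:inertia} gives
\[
\Psi^*\Omega^{-1}F+F^T\Omega^{-1}\Psi=\Psi^*\Omega^{-1}FF^T\Omega^{-1}\Psi,
\]
so $U(s)$ is unitary. Since $(sI-A)\Psi=F+RF^T\Omega^{-1}\Psi$, we have
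\[
G-\bC\Psi=\bC(sI-A)^{-1}R\,U .
\]
The pair $(A,R)$ has Gramian $\lambda Y$. Hence the squared $L^2$-norm of $G-\bC\Psi$ on the imaginary axis, normalized as the $H_2$-norm, is $\lambda\tr(\bC Y\bC^T)$. In particular, $\bC\Psi$ has no imaginary poles.

Let $\wh G$ be the stable part of $\bC\Psi$, with the padded columns deleted. Both operations are orthogonal projections, so they do not increase the error. For $x$ in the stable invariant subspace of $A_0$, \eqref{eq:inertia} gives
\[
x^T\Omega^{-1}x=\int_0^\infty\|F^T\Omega^{-1}e^{tA_0}x\|_2^2\,dt\ge0 .
\]
This subspace therefore meets the negative eigenspace of $\Omega$ only in zero. Its dimension, and hence the order of $\wh G$, is at most $r$.
\end{proof}

\begin{theorem}\label{thm:final}
Let $\zeta$ be stable, and run Algorithm~\ref{alg:lift} with $\wt P,\wt Q\succeq0$ and residuals satisfying \eqref{eq:tol}. Suppose that $\|\wt G-\wh G\|_{H_2}$ is at most $\alpha$ times the best error for $\wt G$ at order $q$. Then $\zeta_r$ has order at most $r$, has a Hurwitz $A_r$, satisfies \eqref{eq:diss}, and
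\[
\|\zeta-\zeta_r\|_{H_2}\le\alpha\sqrt{\mu(q)}\,E(q)+(\alpha+1)\,c_\zeta\sqrt\varepsilon .
\]
If line 2 uses Lemma~\ref{lem:sdp} with a minimizer of \eqref{eq:sdp} for $\wt G$, then the hypothesis holds with $\alpha=\sqrt{q+2}$ for $r=q$, and with $\alpha=\sqrt2$ for $r=2q$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inexact} and Theorem~\ref{thm:main}(ii), the best error for $\wt G$ at order $q$ is at most
\[
d(q)+c_\zeta\sqrt\varepsilon\le\sqrt{\mu(q)}\,E(q)+c_\zeta\sqrt\varepsilon .
\]
Inserting this in the first bound of Lemma~\ref{lem:inexact} gives the estimate. The two values of $\alpha$ follow from Lemma~\ref{lem:sdp}, because $q+2>q+1$ and $2>(2q+1)/(q+1)$.
\end{proof}

\section{Conclusions \& Future Work}\label{sec:conclusions}
For a stable bilinear system, $H_2$ model reduction is equivalent to the reduction of one linear system, up to the square root of the number of significant Volterra subsystems. The factor is sharp for this construction. The reduced bilinear model has no more states than the reduced linear one, and it is compared with the global optimum in the untruncated norm.

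Truncation and inexact solves enter the bound through the norms of their residuals, and no orthogonality is asked of the solver. For a model with a Hurwitz state matrix computed in some other way, for example by inexact TBIRKA, Theorem~\ref{thm:repair} gives a correction whose full error is controlled by finitely many subsystem errors and a tail.

Three questions remain. First, the program \eqref{eq:sdp} has an $n\times n$ unknown and is not suited to very large systems. IRKA can be used instead, and Lemma~\ref{lem:inexact} holds for any stable model that it returns, but we have no a priori value of $\alpha$ for it. A numerical comparison with BIRKA would therefore be useful. Second, our example does not exclude a different efficient method with a factor smaller than $\sqrt\mu$. Third, the kernels of quadratic-bilinear systems are indexed by trees, and it is natural to ask whether the same argument applies to them.

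\end{document}
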